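# Sublinear Bounds on the Cost of Classification at Nearly Maximal Margin

Claude

*Autonomous unpublished manuscript*

**Abstract—**Let $m$ examples in $\mathbb R^n$ form two classes, with distances between the classes ranging from $d$ to $D$. We seek a classifier that is correct around each example up to $(1-\varepsilon)/2$ times its distance to the other class, where $\varepsilon\ge 1/\log m$. The factor $1/2$ cannot be exceeded. We construct, in polynomial time, a randomized classifier that stores $m^{1+o(1)}$ vectors and performs $m^{2/3+o(1)}$ vector operations per input, both up to a factor $\log^2(2D/d)$. It is correct on each fixed input in this region with high probability. The exponents depend on neither $n$ nor $\varepsilon$, whereas known nearest neighbour methods with this storage take time $m^{1-\Theta(\varepsilon^2)}$. We derive similar bounds for approximate Lipschitz interpolation. We also obtain threshold networks of fan-in $\Delta$ and size $m^{1+o(1)}/\Delta$ that are correct on the whole region, provided that $n\log(2D/d)=m^{o(1)}$ and $\Delta$ lies between the number of bits per input coordinate and $m^{1/6}$. This size is optimal in the worst case up to a factor $m^{o(1)}$.

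**Keywords—**classification problems, margin, nearest neighbours, Lipschitz interpolation, neural networks, fan-in.

## 1. Introduction

A useful classifier must be correct near its examples, and not only on them. The nearest neighbour rule meets this demand as well as one can ask, since it is correct around every example up to half the distance to the other class. Its direct implementation, however, spends one distance computation on each example. This raises two questions:

- how much must be *stored* to solve a classification problem with such a margin;
- how much must be *computed* for one input, counted in operations or in neurons.

Beiu and de Pauw [5] studied storage and network size through the distances between the two classes, with no assumption on distances inside a class. They observed that it is enough to describe either one of the classes. We make this choice separately for each input. Both classes are searched together, and their separation guarantees that one of the two searches can always advance cheaply. The search that ends first decides the class, even if it finds nothing.

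Our main result is Proposition 4. Suppose that each example carries a ball, and that balls of opposite classes do not overlap after enlargement by a factor $1+\varepsilon$, with $\varepsilon\ge1/\log m$. The class of a fixed point in one of these balls can then be found, with high probability, using $m^{2/3+o(1)}$ vector operations and $m^{1+o(1)}$ stored vectors. If the radii differ, both bounds acquire a factor polylogarithmic in their ratio.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves a geometric inequality, builds the classifier from it, and ends with bounds on network size.

## 2. Notations

A *dichotomy* consists of nonempty disjoint sets $X,Y\subset\mathbb R^n$ of positive and negative examples, at most $m$ in all. We write $|\cdot|$ for the Euclidean norm and $B[c,s]$ for a closed ball. The smallest and largest values of $|x-y|$, for $x\in X$ and $y\in Y$, are $d$ and $D$. The symbol $\log$ denotes the logarithm to base 2.

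Each example $x$ has a radius $r_x>0$. The radii are *$\varepsilon$-separated* if

$$|x-y|\ge(1+\varepsilon)(r_x+r_y)\qquad(x\in X,\ y\in Y).\tag{1}$$

Balls of the same class may overlap freely. An input $q$ is *positive* if it lies in $B[x,r_x]$ for some $x\in X$, and *negative* if the same holds for $Y$. On other inputs any answer is allowed. Put $\lambda=\log(2r_{\max}/r_{\min})$.

The principal case is

$$r_x=(1-\varepsilon)\,d_x/2,\tag{2}$$

where $d_x$ is the distance from $x$ to the other class. These radii satisfy (1), and $\lambda\le\log(2D/d)$. At $\varepsilon=0$, two balls of opposite classes would touch.

Time counts operations on real numbers: arithmetic, comparison, square root and floor. The proof of Proposition 6 shows that logarithmic precision suffices for evaluation in case (2). Randomness is used only in the construction, and probabilities refer to an input fixed independently of it.

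A *network* is an acyclic graph of linear threshold neurons with $n$ real inputs. Its *size* is the number of neurons, and its *fan-in* is the largest number of inputs of a neuron.

Throughout, $m$ exceeds a sufficiently large absolute constant, and

$$L=\ln m,\qquad \gamma=L^{-1/11},\qquad K=\lceil e^{\sqrt L}\rceil,\qquad \tau=\sqrt{2\ln K}.\tag{3}$$

The letter $H$ denotes a factor $\exp(O(L^{10/11}))=m^{o(1)}$. The implied constant is absolute and may change between occurrences.

## 3. Previous Results

Without a margin, networks much smaller than the data-set have long been known. Examples are Neciporuk's work on Boolean functions [13], Baum's bound $\lceil m/n\rceil$ for points in general position [4], and bounds of roughly $\sqrt m$ neurons for well-separated points [14]. With a margin, the closest results are as follows.

- Gottlieb, Kontorovich and Krauthgamer evaluate large-margin classifiers [7] and Lipschitz extensions [8] by approximate nearest neighbour search. Their time bounds are exponential in the doubling dimension.
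- In arbitrary dimension, Andoni, Laarhoven, Razenshteyn and Waingarten [1] find $c$-approximate neighbours with near-linear storage in time $m^{(2c^2-1)/c^4+o(1)}$. Problem (1) calls for $c=1+\Theta(\varepsilon)$, which gives the exponent $1-\Theta(\varepsilon^2)$.
- Rubinstein [15] showed that, under the Strong Exponential Time Hypothesis, the exponent for approximate nearest neighbour search must tend to 1 as $\varepsilon\to0$, for any fixed polynomial preprocessing time.
- Liu, Moore and Gray [12] keep one tree per class and use the fact that classifying need not locate the neighbours. Their speed-ups are empirical. Khanna, Padaki and Waingarten [10] obtain barely sublinear search under distributional and structural assumptions.
- For ReLU networks, Kim, Moon and Yun [11] obtain sublinear parameter counts at small radii. Near the maximal margin their bound is linear in $m$.

Thus an exponent bounded away from 1 should not be expected from nearest neighbour search used as a black box.

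Proposition 2 below adapts the data-dependent hashing of Andoni and Razenshteyn [2] (see also [1]), and the random grid in Proposition 3 comes from [6]. The new ingredients are Proposition 1 and the sparse system of links through which the two searches guide each other.

## 4. Bounds on Time and Size

Take a cluster from each class. We first show that two stored vectors and two numbers let every input confine its possible neighbours, in at least one of the clusters, to a ball about $\sqrt2$ times smaller than that cluster. For equal radii, the optimization in the proof is the classical search for the closest points of two convex hulls.

**Proposition 1.** *Let $S,S'$ be finite nonempty sets, and let $r,r'>0$ satisfy $|x-y|\ge r+r'$ for all $x\in S$, $y\in S'$. Suppose that $\operatorname{diam}(S\cup S')\le\Lambda\min(r,r')$ and $0<\eta\le1$. In time $O(n(|S|+|S'|)\Lambda^4/\eta^2)$ one can deterministically compute a* summary *consisting of two vectors and two numbers. From the summary and any $q$, one can compute in time $O(n)$ points $p,p'$ and numbers $R,R'$ such that:*

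*(a) every $x\in S\cap B[q,r]$ satisfies $|x-p|^2\le r^2(R+\eta)$, and every $y\in S'\cap B[q,r']$ satisfies $|y-p'|^2\le r'^2(R'+\eta)$;*

*(b) if $S,S'$ lie in balls of radii $s,s'$, then $r^2R\le s^2/2$ or $r'^2R'\le s'^2/2$.*

*Proof.* Put $\rho=r+r'$. Let $\mu,\mu'$ be probability distributions on $S,S'$, with means $z,z'$ and variances $v=\mathbb E|x-z|^2$, $v'=\mathbb E|y-z'|^2$. Expectations refer to independent $x\sim\mu$ and $y\sim\mu'$. Define

$$\Phi=\frac{\mathbb E|x-y|^2}{rr'}-\frac v{r^2}-\frac{v'}{r'^2},$$

$$\varphi(x)=\frac{|x-z'|^2}{rr'}-\frac{|x-z|^2}{r^2},\qquad \varphi'(y)=\frac{|y-z|^2}{rr'}-\frac{|y-z'|^2}{r'^2}.$$

Mixing a point mass at $x$ into $\mu$, with weight $t$, changes $\Phi$ by

$$t\,(\varphi(x)-\mathbb E\varphi)+t^2|x-z|^2/r^2 .$$

If $\varphi(x)<\mathbb E\varphi-\eta$, then $t=\eta/(2\Lambda^2)$ lowers $\Phi$ by at least $\eta^2/(4\Lambda^2)$. The same holds for $\mu'$. Since $-2\Lambda^2\le\Phi\le\Lambda^2$, after at most $12\Lambda^4/\eta^2$ such steps we have

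$$\varphi\ge\mathbb E\varphi-\eta\ \text{ on }S,\qquad \varphi'\ge\mathbb E\varphi'-\eta\ \text{ on }S'.\tag{4}$$

The summary is $(z,z',v,v')$.

Given $q$, introduce

$$\xi=\frac{q-x}{r},\quad \zeta=\frac{y-q}{r'},\quad a=\mathbb E\xi,\quad b=\mathbb E\zeta,\quad \omega=\frac{a+b}2.$$

Set $p=q-r\omega$, $p'=q+r'\omega$, and

$$R=\mathbb E|\xi-\omega|^2+\frac{\rho}{2r'}\bigl(1-\mathbb E|\xi|^2\bigr),\qquad R'=\mathbb E|\zeta-\omega|^2+\frac{\rho}{2r}\bigl(1-\mathbb E|\zeta|^2\bigr).$$

These quantities involve only means and variances, so they are computable from the summary.

Up to a term independent of $x$,

$$\varphi(x)=\frac{|r\xi+r'b|^2}{rr'}-|\xi-a|^2=\frac{\rho}{r'}|\xi|^2-2|\xi-\omega|^2+\text{const}.$$

Hence (4) and $|\xi|\le1$ imply $|\xi-\omega|^2\le R+\eta/2$. As $|x-p|=r|\xi-\omega|$, this proves (a) for $S$. Likewise $\varphi'(y)=(\rho/r)|\zeta|^2-2|\zeta-\omega|^2+\text{const}$, which proves (a) for $S'$.

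For (b), write $V=v/r^2+v'/r'^2$. Since $y-x=r\xi+r'\zeta$, the separation gives

$$\rho^2\le\mathbb E|y-x|^2=\rho\bigl(r\,\mathbb E|\xi|^2+r'\,\mathbb E|\zeta|^2\bigr)-rr'\,\mathbb E|\xi-\zeta|^2 .$$

Here $\mathbb E|\xi-\zeta|^2=V+|a-b|^2$. Consequently

$$R+R'=V+\frac{|a-b|^2}{2}+\frac{\rho}{2rr'}\bigl(\rho-r\,\mathbb E|\xi|^2-r'\,\mathbb E|\zeta|^2\bigr)\le\frac V2\le\frac{s^2}{2r^2}+\frac{s'^2}{2r'^2}.\tag{5}$$

One of the two inequalities in (b) must therefore hold. $\square$

Such a point $p$ allows a search to visit only about $\sqrt K$ out of $K$ parts of a cluster.

**Proposition 2.** *Let $S\subset B[c,s]$ have at most $Kk$ points, where $k$ is a positive integer. In polynomial time, $S$ can be partitioned into*

- *at most $K^2$ deterministic* shrunken *parts, each lying in a ball of radius $s\sqrt{1-\gamma^4/4}$, and*
- *at most $2K$* hashed *parts of at most $k$ points each, determined by $K$ independent standard Gaussian vectors.*

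*Any fixed point $p$ selects some of the hashed parts, in time $O(nK)$, so that:*

*(a) the expected number of selected parts is at most $Q=4K^{1/2+12\gamma}$;*

*(b) a fixed $x\in S$ with $|x-p|^2\le(1/2+\gamma)s^2$ lies in a shrunken or selected part with probability at least $1-2K^{-\gamma^2}$.*

*Proof.* Put $\kappa=\gamma^2/2$. The points with $|x-c|^2\le(1-\kappa^2)s^2$ form the first shrunken part. For the others, write $e_x=(x-c)/|x-c|$.

Suppose that, for some remaining $x_0$, more than $\kappa k$ remaining points satisfy $\langle x-c,e_{x_0}\rangle\ge\kappa s$. Remove these points as a shrunken part; they lie within distance $s\sqrt{1-\kappa^2}$ of $c+\kappa s\,e_{x_0}$. Repeat as long as possible. This creates at most $1+K/\kappa\le K^2$ parts. The remainder $S_0$ satisfies

$$\#\{x\in S_0:\langle x-c,u\rangle\ge\gamma s\}\le k\quad\text{for every unit vector }u.\tag{6}$$

Indeed, if this set $A$ had more than $k$ points, then $|\sum_{x\in A}(x-c)|^2\ge2\kappa|A|^2s^2$. Some $x_0\in A$ would satisfy $\sum_{x\in A}\langle x-c,x_0-c\rangle\ge2\kappa|A|s^2$. Each term is at most $s^2$, so at least $\kappa|A|>\kappa k$ terms would be at least $\kappa s^2$. Another removal would then be possible.

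Draw standard Gaussian vectors $g_1,\dots,g_K$. Give $x\in S_0$ the label $i(x)$ that maximizes $\langle g_i,e_x\rangle$. Cut the points of each label into parts of $k$ points and at most one smaller part. These are the hashed parts.

If $|p-c|<s/5$, select nothing. Otherwise put $u=(p-c)/|p-c|$ and select the parts whose label satisfies

$$\langle g_i,u\rangle\ge(1/\sqrt2-3\gamma)\tau .\tag{7}$$

To leave room for rounding, we prove (a) with $4\gamma$ in place of $3\gamma$.

For $x\in S_0$, let $\alpha=\langle e_x,u\rangle$. The components of the $g_i$ orthogonal to $e_x$ are independent of those along $e_x$. Hence $\langle g_{i(x)},u\rangle$ is distributed as

$$\alpha M+\sqrt{1-\alpha^2}\,Z,\tag{8}$$

where $M$ is the maximum of $K$ independent standard normals and $Z$ is a further independent standard normal. We use $\Pr(Z\ge\theta\tau)\le K^{-\theta^2}$ for $\theta\ge0$.

For (a), the expected number of selected labels is at most $K^{1/2+6\gamma}$. By (6), all but $k$ points have $\alpha\le2\gamma$. Such a point is selected only if $M\notin[0,2\tau]$ or $Z\ge(1/\sqrt2-8\gamma)\tau$. This has probability at most

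$$2^{-K}+K^{-3}+K^{-1/2+12\gamma}\le2K^{-1/2+12\gamma}.$$

The number of selected parts is at most the number of selected labels plus $1/k$ times the number of selected points. Its expectation is thus at most $K^{1/2+6\gamma}+1+2K^{1/2+12\gamma}\le Q$.

For (b), assume $x\in S_0$. Then $|p-c|\ge|x-c|-|x-p|\ge s/4$. The angle between $e_x$ and $u$ is acute, with squared sine at most $(1/2+\gamma)/(1-\kappa^2)$, so $\alpha\ge1/\sqrt2-\gamma$. By (8), condition (7) holds whenever $M\ge(1-\gamma)\tau$ and $Z\ge-\gamma\tau$. The second event fails with probability at most $K^{-\gamma^2}$. Since $\Pr(Z\ge t)\ge e^{-t^2/2}/(6t)$ for $t\ge1$, the first fails with probability at most $\exp(-K^\gamma/(6\tau))\le K^{-\gamma^2}$. $\square$

We now split each class recursively. On a level with $N$ nodes, the search will visit about $\sqrt N$. We cannot afford summaries for all $N^2$ pairs of nodes, but about $N^{3/2}$ random pairs suffice. This lets us descend to $N=m^{2/3}$.

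**Proposition 3.** *Suppose that all positive examples have radius $r_0$, all negative examples have radius $r_0'$, and (1) holds with $1/(4\log m)\le\varepsilon\le1$. In polynomial time one can construct a randomized classifier that stores $nmH$ numbers and runs in time $nm^{2/3}H$. It errs on each fixed positive or negative input with probability at most $1/10$.*

*Proof.* By symmetry, we analyse a positive input $q$. After any failure mentioned below, the answer is arbitrary.

*Step 1: thinning.* Put

$$\delta=\varepsilon(r_0+r_0')/4,\qquad r=r_0+2\delta,\qquad r'=r_0'+2\delta,\qquad \rho=r+r'.$$

Examples of opposite classes are at distance at least $\rho$. In each class, keep a maximal subset with mutual distances at least $\delta$. Some kept positive example $x^*$ satisfies

$$|q-x^*|\le r-\delta,\qquad\text{and hence}\qquad|q-y|\ge r'+\delta\ \text{ for all }y\in Y.\tag{9}$$

*Step 2: cells.* Let $\nu=\lceil3\log m\rceil$ and $w=100\nu\rho$. The *cell* of a point $x$ is the list of $\nu$ integers $\lfloor(\langle G_i,x\rangle+U_i)/w\rfloor$. Here the $G_i$ are standard Gaussian vectors and the $U_i$ are uniform in $[0,w]$, all independent.

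The points $q$ and $x^*$ have different cells with probability at most $\nu\rho/w=1/100$. Two examples at distance at least $2w$ share a cell with probability at most $2^{-\nu}$. Declare failure if any such pair does; this has probability at most $1/m$.

The classifier finds the cell of $q$ by binary search. If the cell contains examples of only one class, that class is the answer. Consider a cell containing both classes, with $m_0$ examples in all.

*Step 3: trees.* Let $h$ be the least integer with $K^h\ge m_0^{2/3}$, and put

$$k_\ell=\lceil m_0^{1/3}\rceil K^{h-\ell},\qquad s_j=2w(1-\gamma^4/4)^{j/2}.$$

Let $J$ be the least integer with $s_J<\delta/2$. Since $w/\delta=O(L^2)$, we have $h=O(\sqrt L)$ and $J=O(\gamma^{-4}\ln L)$. Therefore

$$K,\quad 2^h,\quad K^J,\quad K^{\gamma h}\quad\text{are all at most }H.\tag{10}$$

Build one tree for each class. A node of *type* $(\ell,j)$ holds at most $k_\ell$ examples in a ball of radius $s_j$. The root has type $(0,0)$ and holds all examples of its class in the cell.

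A type is *inner* if $\ell<h$ and $j<J$. A node of inner type is split by Proposition 2, using its own independent Gaussian vectors. Its nonempty shrunken parts become children of type $(\ell,j+1)$, and its hashed parts become children of type $(\ell+1,j)$. The other nodes are leaves. Each leaf holds at most $\lceil m_0^{1/3}\rceil$ examples, because a ball of radius $s_J$ contains at most one kept example of a class.

The *address* of a node lists the kind and index of each child on its path from the root. The set of possible addresses of type $(\ell,j)$ is fixed in advance. Its size is at most

$$2^{\ell+j}(2K)^\ell K^{2j}\le HK^\ell\le m.$$

*Step 4: links.* Put $F_\ell=\lceil K^{\ell/2}\rceil$. Take an inner type $(\ell,j)$ of the positive tree and an inner type $(\ell',j')$ of the negative tree. Link each pair of possible addresses of these types independently, with probability

$$\min\{1,\ 10L/\min(F_\ell,F_{\ell'})\}.$$

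The probability that some $F_\ell$ positive addresses and some $F_{\ell'}$ negative addresses have no link between them is at most

$$m^{F_\ell+F_{\ell'}}\,e^{-10L\max(F_\ell,F_{\ell'})}\le m^{-8}.$$

With probability at least $1-1/m$, this happens for no cell and no pair of types. We assume so from now on.

The expected number of links for a pair of types is at most

$$HK^{\ell+\ell'-\min(\ell,\ell')/2}\le HK^{3h/2}\le Hm_0 .$$

The expected total over all types and cells is thus at most $Hm$. Declare failure if the total exceeds this bound by a factor of 100.

Whenever both addresses of a link belong to actual nodes, store the summary of their two sets in a sorted table. Use Proposition 1 with $\Lambda=w/\delta$ and $\eta=\gamma\delta^2/(8\rho^2)$. The whole construction takes polynomial time and stores $nmH$ numbers.

*Step 5: evaluation.* Initially the two roots are *active*. Each tree processes its inner types in a fixed order of nondecreasing $\ell+j$. Its first unprocessed type is called *current*. One round consists of the following operations.

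1. Find all links between active nodes of the two current types, and apply Proposition 1 to each. Mark the positive node, with *guide* $p$, if $r^2R\le s^2/2$. Mark the negative node, with guide $p'$, if $r'^2R'\le s'^2/2$. A node marked several times keeps its first guide.
2. Every such link now has a marked end, so the unmarked active nodes of the two current types have no link between them. By Step 4, one of the trees has fewer than $F_\ell$ of these nodes, where $(\ell,j)$ is its current type. Choose such a tree.
3. Process the current type of that tree. For an unmarked active node, activate all children. For a marked node, activate its shrunken children and the hashed children selected by its guide. Then erase all marks in both trees.

Stop when one tree has processed all its inner types, and scan the examples in its active leaves. If one of them lies within distance $r$ of $q$ (or $r'$, for the negative tree), output the class of this tree. Otherwise output the other class.

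*Step 6: correctness.* Condition on the cells and links. The set held by a node depends only on the Gaussian vectors of its proper ancestors. Thus everything done before a type is processed, including the choice of its guides, depends only on Gaussian vectors of previously processed types. Proposition 2 therefore applies to each marked node, conditionally on the past.

If the negative tree finishes first, the answer is correct by (9). Suppose that the positive tree finishes first. Inner nodes have $s\ge\delta/2$, so the guide of a marked node containing $x^*$ satisfies

$$|x^*-p|^2\le s^2/2+r^2\eta\le(1/2+\gamma/2)s^2.\tag{11}$$

By Proposition 2(b), the probability that $x^*$ is ever dropped is at most $2(h+J)K^{-\gamma^2}=o(1)$. If it is not dropped, the scan finds it.

*Step 7: time.* Let $N_{\ell,j}$ be the expected number of nodes of type $(\ell,j)$ ever activated in one tree. Then $N_{0,0}=1$, and for the other types

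$$N_{\ell,j}\le K^2N_{\ell,j-1}+QN_{\ell-1,j}+2K\cdot K^{(\ell-1)/2}.$$

The three terms count shrunken children, hashed children of marked nodes, and hashed children of unmarked nodes. The first is absent if $j=0$, and the last two are absent if $\ell=0$. Induction and (10) give

$$N_{\ell,j}\le2K(3Q)^\ell(3K^2)^j\le Hm^{1/3}.$$

Summing over types, the expected number of active nodes is at most $Hm^{1/3}$. Declare failure as soon as their number exceeds this bound by a factor of 100.

There are at most $2hJ$ rounds, and each looks up at most $(Hm^{1/3})^2$ pairs. The final scan covers at most $Hm^{1/3}\lceil m^{1/3}\rceil$ examples. The time is therefore $nm^{2/3}H$. The error probability is at most $3/100+2/m+o(1)\le1/10$. $\square$

Arbitrary radii now follow by grouping.

**Proposition 4 (main result).** *Let a dichotomy of at most $m$ examples in $\mathbb R^n$ have $\varepsilon$-separated radii, where $1/\log m\le\varepsilon\le1$. In time polynomial in $m$ and $n$, one can construct a randomized classifier with*

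$$\text{storage}\le n\lambda^2m^{1+o(1)},\qquad\text{time per input}\le n\lambda^2m^{2/3+o(1)}.\tag{12}$$

*It errs on each fixed positive or negative input with probability at most $m^{-2}$. The terms $o(1)$ depend only on $m$.*

*Proof.* Divide each class into $O(\lambda/\varepsilon)$ groups, within each of which the radii differ by a factor of at most $1+\varepsilon/3$. Raise every radius to the largest in its group. The new radii are $(\varepsilon/2)$-separated.

For each positive group and each negative group, take the majority of $O(\log m)$ independent classifiers from Proposition 3. This reduces their error probability to $m^{-4}$. Answer "positive" exactly when some positive group wins against every negative group.

Except with probability $m^{-2}$, a group having a ball that contains $q$ wins all its comparisons. The answer is then correct, whichever class this group belongs to. $\square$

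The same bounds apply to real-valued labels. Any Lipschitz constant can be reduced to 1 by rescaling the examples.

**Proposition 5.** *Let $f$ be a 1-Lipschitz function from $m$ points of $\mathbb R^n$ to $[0,1]$, and let $1/\log m\le\varepsilon\le1$. There is a randomized structure of $nm^{1+o(1)}$ numbers, constructible in polynomial time, that computes a value $\hat f(q)$ in time $nm^{2/3+o(1)}$. For each fixed $q\in\mathbb R^n$, with probability at least $1-1/m$,*

$$|\hat f(q)-f(x)|\le(1+\varepsilon)|q-x|+\varepsilon\quad\text{for every example }x.$$

*Proof.* Let $N=\lceil2/\varepsilon\rceil$. For each $\theta=i/N$ with $0<i<N$, call $x$ positive if $f(x)\ge\theta+1/N$ and negative if $f(x)\le\theta-1/N$. Give it the radius $|f(x)-\theta|/(1+\varepsilon)$, and ignore the other examples. Then (1) holds and $\lambda\le\log(2N)$, so Proposition 4 applies. If a class is empty, use the opposite class as a constant answer.

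Suppose that none of these classifiers errs. The answer "negative" at $\theta$ implies that $q$ is in no positive ball. Hence $f(x)-\theta\le(1+\varepsilon)|q-x|+1/N$ for every example $x$. The answer "positive" gives the same bound for $\theta-f(x)$.

These implications also hold if we assign "positive" to $\theta=0$ and "negative" to $\theta=1$. Some $\theta$ therefore has the answer "positive" while $\theta+1/N$ has the answer "negative". Output this $\the
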